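\documentclass[11pt,a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\Ups}{\Upsilon}

\title{Exact ReLU realization of affine one-dimensional refinement iterates
via perspective readouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the iterates of an affine refinement operator
\[
(W\gamma)(t)=\sum_{j\in\Z}A_j\gamma(Mt-j)+B(t),
\]
where the matrix mask is finite and \(\gamma,B\) are continuous piecewise linear with compact
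support. Bolorkhuu and Gantumur proved that \(W^n\gamma\) is the output of a ReLU network of fixed
width and depth \(O(n)\). Their proof and its successors follow the residual orbit of the input
and then retrace it by means of a memory controller.

We give a short, self-contained proof that uses a single forward pass. A coefficient \(c\) and a
local coordinate \(u\) are stored as the pair \((c,cu)\). The product \(cf(u)\) is then the value
at this pair of the perspective \(xf(y/x)\), which is an explicit network with two hidden layers.
This identity both advances the cascade and evaluates the forcing. For every \(M\ge2\), we obtain
a network of depth \(2n+3\) that repeats one fixed block, so that its weights and biases are
bounded independently of \(n\).
\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Background and motivation}

Refinement iterates may have exponentially many affine pieces, and yet they are computed exactly
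by small deep networks. Daubechies et al.\ \cite{refinable} showed that \(n\) steps of scalar
binary refinement, applied to a compactly supported continuous piecewise linear (CPwL) function,
can be realized by a ReLU network of fixed width and depth \(O(n)\). Bolorkhuu and Gantumur
extended this to matrix masks and integer dilations \(M\ge2\) in \cite{loop}.

Recursive curve constructions lead to the more general operator
\begin{equation}\label{eq:operator}
W\gamma:=V\gamma+B,
\qquad
(V\gamma)(t):=\sum_{j\in\Z}A_j\gamma(Mt-j).
\end{equation}
Here finitely many of the matrices \(A_j\in\R^{p\times p}\) are nonzero, and
\(\gamma,B:\R\to\R^p\) are CPwL with compact support. Since \(V\) is linear, we have
\begin{equation}\label{eq:decomposition}
W^n\gamma=V^n\gamma+\sum_{r=0}^{n-1}V^rB.
\end{equation}
Realizing these terms one after another costs depth \(O(n^2)\). The main theorem of
\cite{memory} reduces the depth to \(O(n)\) for \(M\ge3\). Its proof imports the homogeneous
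theorem of \cite{loop} and evaluates the forcing sum by a Horner recursion, which needs the
residuals \(M^rt\bmod1\) in decreasing order of \(r\). These are recovered by inverting an
injective lift of the residual dynamics, called the residual memory controller. The jumps of the
digits are handled by two offset frames, a decomposition of \(B\) into special hats, and selectors
with exponentially thin transition intervals.

Later papers treat the jumps in other ways. Reflection folding \cite{binary} settles the case
\(M=2\). Atlas selectors \cite{atlas} cover expansive lattice dilations in every dimension and give
weights bounded independently of \(n\). The simplest previous argument known to us is Gantumur's
periodization proof \cite{periodization}, which replaces the digit-dependent matrices by one
cyclic matrix followed by clipping. For affine refinement, all three papers retain the memory
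controller. Thus, even in one dimension, the proof in \cite{periodization} needs a polygonal model
of the residual circle, an injective lift, a CPwL extension of its inverse, a realization theorem
for multivariate CPwL maps, and bounds on the iterates to set the clipping heights.

The reason for going backward is that a term of \(V^rB(t)\) is the product of a coefficient and a
value of \(B\), both of which vary with \(t\), and a ReLU network cannot multiply two variables
exactly; compare \cite[Remark~4.6]{memory}. We avoid the multiplication by a change of
coordinates. For a compactly supported scalar CPwL function \(f\), the product \(cf(u)\) is in
general not CPwL in \((c,u)\), but it \emph{is} CPwL in \((c,cu)\). The pairs \((c,cu)\) needed
at the next refinement level are themselves linear combinations of such products. Hence the terms
of \eqref{eq:decomposition} can be computed and added in increasing order of \(r\).

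Several ingredients are borrowed. Matrix products are propagated forward in the homogeneous
constructions of \cite{refinable,loop} and \cite[\S6]{periodization}. Indexing a finite state by
residue classes is the device of \cite{periodization}, where it is applied to values of the
iterates; we apply it to the iterated mask of subdivision theory \cite{subdivision}. Our running
sum is a collation channel in the sense of \cite{approx}. The perspective of a function is
standard in convex analysis \cite[\S3.2.6]{convex}, and the link between positive homogeneity and
bias-free ReLU networks is well known; see, for example, \cite{homogeneous}. The contribution here
is to run the cascade in the coordinates \((c,cu)\), which removes the need for memory, selectors,
and clipping. No result from these references is used in the proofs.

\subsection{Main results}

We prove the following theorem, which is restated with explicit constants as
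Theorem~\ref{thm:main}.

\begin{theorem}[Summary of the main result]\label{thm:intro}
Let \(M\ge2\), and let \(W\) and \(\gamma\) be as in \eqref{eq:operator}. For every \(n\ge1\),
the iterate \(W^n\gamma\) is realized exactly on \(\R\) by a ReLU network of depth \(2n+3\) whose
width, weights, and biases are bounded independently of \(n\).
\end{theorem}

This contains \cite[Theorem~4.3]{memory}, which assumes \(M\ge3\) and permits exponentially large
weights. Taking \(B=0\) gives the homogeneous theorem. The extensions to \(M=2\) and to bounded
weights are already known from \cite{binary,atlas,periodization}; what is new is the proof.

\subsection{Structure of the paper}

Section~\ref{sec:preliminaries} sets up the notation. Section~\ref{sec:forward} constructs the
readouts and the forward recursion, and Section~\ref{sec:affine} assembles the network.
Section~\ref{sec:stage} lets the mask and the forcing vary with the stage, and
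Section~\ref{sec:conclusions} comments on the scope of the argument.

\section{Preliminaries and notation}\label{sec:preliminaries}

\subsection{Networks and CPwL functions}

Put \(\sigma(z):=\ReLU(z)=\max\{z,0\}\). The class \(\Ups_{w,D}(\ReLU;1,p)\) consists of the maps
\(\R\to\R^p\) computed by networks with at most \(D\) hidden ReLU layers, at most \(w\) neurons in
each of them, and an affine output layer. A real variable is carried through a hidden layer by two
neurons, since \(z=\sigma(z)-\sigma(-z)\).

If \(f:\R\to\R\) is CPwL and compactly supported, with slope jumps \(a_\nu\) at its finitely many
breakpoints \(\tau_\nu\), then
\begin{equation}\label{eq:hinge}
f(u)=\sum_\nu a_\nu\,\sigma(u-\tau_\nu),
\qquad
\sum_\nu a_\nu=0.
\end{equation}
Indeed, the two sides of the first identity vanish far to the left and have the same slope jumps,
and \(\sum_\nu a_\nu\) is the slope of \(f\) far to the right.

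\subsection{The support window and the iterated mask}

Fix an integer \(M\ge2\), and choose an integer \(K\ge1\) such that
\begin{equation}\label{eq:window}
\supp\gamma\cup\supp B\subset[-K,K],
\qquad
A_j=0\quad\text{for }|j|\ge K.
\end{equation}
From now on, \(j\) ranges over the integers with \(|j|\le K-1\). Let \(\mathcal C\) denote the
space of scalar CPwL functions supported in \([-K,K]\). By continuity, they vanish at \(\pm K\).

Define the finitely supported sequences \((A^{(r)}_k)_{k\in\Z}\) by \(A^{(0)}_0:=I\),
\(A^{(0)}_k:=0\) for \(k\ne0\), and
\begin{equation}\label{eq:mask}
A^{(r+1)}_{k'}:=\sum_{k,j:\;Mk+j=k'}A^{(r)}_kA_j.
\end{equation}
For every \(g:\R\to\R^p\), induction using \(V^{r+1}g=V^r(Vg)\) gives
\begin{equation}\label{eq:expansion}
(V^rg)(t)=\sum_{k\in\Z}A^{(r)}_k\,g(M^rt-k).
\end{equation}

\section{Perspective readouts and the forward recursion}\label{sec:forward}

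\subsection{The perspective readout}

Define CPwL functions \(\varphi,\psi:\R\to\R\) by
\[
\bigl(\varphi(u),\psi(u)\bigr):=
\begin{cases}
(1,u), & |u|\le K,\\
(K+1-|u|)\,\bigl(1,K\operatorname{sgn}u\bigr), & K\le|u|\le K+1,\\
(0,0), & |u|\ge K+1.
\end{cases}
\]
This curve runs once around the triangle with vertices \((0,0)\), \((1,-K)\), and \((1,K)\).
For \(f\in\mathcal C\), define the \emph{perspective readout} \(P_f:\R^2\to\R\) by
\[
P_f(x,y):=xf(y/x)\quad\text{if }x\ne0,
\qquad
P_f(0,y):=0.
\]

\begin{lemma}[Perspective readout]\label{lem:perspective}
Let \(f\in\mathcal C\) have the representation \eqref{eq:hinge}. Then
\begin{equation}\label{eq:network}
P_f(x,y)=\sum_\nu a_\nu\,\sigma\bigl(y-\tau_\nu\sigma(x)\bigr)
-\sum_\nu a_\nu\,\sigma\bigl(-y-\tau_\nu\sigma(-x)\bigr),
\end{equation}
so \(P_f\) is a ReLU network with two hidden layers. Moreover,
\begin{equation}\label{eq:product}
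P_f\bigl(c\varphi(u),c\psi(u)\bigr)=cf(u)
\qquad\text{for all }c,u\in\R.
\end{equation}
\end{lemma}

\begin{proof}
For \(x>0\), the first sum in \eqref{eq:network} equals \(xf(y/x)\), and the second equals
\(\sigma(-y)\sum_\nu a_\nu=0\). For \(x=0\), both sums vanish. The case \(x<0\) follows because
both sides of \eqref{eq:network} change sign under \((x,y)\mapsto(-x,-y)\).

If \(c=0\) or \(|u|\ge K+1\), both sides of \eqref{eq:product} are zero. Otherwise the left side
is \(c\varphi(u)f\bigl(\psi(u)/\varphi(u)\bigr)\). For \(|u|\le K\), this is \(cf(u)\). For
\(K<|u|<K+1\), it is \(c\varphi(u)f(\pm K)=0=cf(u)\).
\end{proof}

\subsection{The cascade state}

Set \(N:=2K+2\). For a scalar function \(f\), a level \(r\ge0\), and a class \(i\in\Z/N\Z\), let
\[
S_{r,i}[f](t):=\sum_{k\equiv i}f(M^rt-k)\,A^{(r)}_k\in\R^{p\times p}.
\]
All congruences are modulo \(N\). The \emph{state} at level \(r\) is
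\[
Z_r(t):=\bigl(X_{r,i}(t),Y_{r,i}(t)\bigr)_{i\in\Z/N\Z}\in\R^{2Np^2},
\qquad
X_{r,i}:=S_{r,i}[\varphi],\quad Y_{r,i}:=S_{r,i}[\psi].
\]
We apply \(P_f\) to a pair of matrices entry by entry: \(P_f(X,Y)_{ab}:=P_f(X_{ab},Y_{ab})\).

\begin{lemma}[Exact readout from the state]\label{lem:readout}
For all \(f\in\mathcal C\), \(r\ge0\), and \(i\in\Z/N\Z\), one has
\[
S_{r,i}[f]=P_f(X_{r,i},Y_{r,i})\qquad\text{on }\R.
\]
\end{lemma}

\begin{proof}
Fix \(t\). The functions \(f,\varphi,\psi\) vanish outside the open interval \((-K-1,K+1)\).
This interval has length \(N\), so it contains at most one of the points \(M^rt-k\) with
\(k\equiv i\). If it contains none, all three sums are zero. Otherwise they reduce to
\(f(u)A^{(r)}_k\), \(\varphi(u)A^{(r)}_k\), and \(\psi(u)A^{(r)}_k\), with the same \(k\) and
\(u=M^rt-k\). Now apply \eqref{eq:product}, taking for \(c\) each entry of \(A^{(r)}_k\).
\end{proof}

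\subsection{The forward recursion}

Put \(\varphi_j(u):=\varphi(Mu-j)\) and \(\psi_j(u):=\psi(Mu-j)\). If \(|u|\ge K\), then
\(|Mu-j|\ge2K-(K-1)=K+1\). Hence \(\varphi_j,\psi_j\in\mathcal C\), and
Lemma~\ref{lem:readout} applies to these functions too. Let \(e_1,\ldots,e_p\) be the standard
basis of \(\R^p\).

\begin{proposition}[Forward recursion]\label{prop:forward}
For \(r\ge0\) and \(\ell\in\Z/N\Z\), one has
\begin{equation}\label{eq:update}
\begin{aligned}
X_{r+1,\ell}&=\sum_{i,j:\;Mi+j\equiv\ell}P_{\varphi_j}(X_{r,i},Y_{r,i})\,A_j,\\
Y_{r+1,\ell}&=\sum_{i,j:\;Mi+j\equiv\ell}P_{\psi_j}(X_{r,i},Y_{r,i})\,A_j.
\end{aligned}
\end{equation}
If \(g:\R\to\R^p\) has components \(g_1,\ldots,g_p\in\mathcal C\), then
\begin{equation}\label{eq:output}
V^rg=\sum_{i\in\Z/N\Z}\;\sum_{\mu=1}^pP_{g_\mu}(X_{r,i},Y_{r,i})\,e_\mu.
\end{equation}
\end{proposition}

\begin{proof}
We have \(\varphi\bigl(M^{r+1}t-(Mk+j)\bigr)=\varphi_j(M^rt-k)\), and the class of \(Mk+j\)
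depends only on \(j\) and the class \(i\) of \(k\). Therefore \eqref{eq:mask} gives
\[
X_{r+1,\ell}(t)
=\sum_{k,j:\;Mk+j\equiv\ell}\varphi_j(M^rt-k)\,A^{(r)}_kA_j
=\sum_{i,j:\;Mi+j\equiv\ell}S_{r,i}[\varphi_j](t)\,A_j.
\]
The same computation holds for \(Y\) and \(\psi\). Splitting \eqref{eq:expansion} into classes
and components gives \(V^rg=\sum_{i,\mu}S_{r,i}[g_\mu]\,e_\mu\). Lemma~\ref{lem:readout} turns
these three identities into \eqref{eq:update} and \eqref{eq:output}.
\end{proof}

The right sides of \eqref{eq:update} and \eqref{eq:output} define maps \(F\) and \(H_g\) on
\(\R^{2Np^2}\), independent of \(r\) and \(t\), such that
\begin{equation}\label{eq:system}
Z_{r+1}(t)=F(Z_r(t)),
\qquad
(V^rg)(t)=H_g(Z_r(t)).
\end{equation}

\begin{remark}[Why no selector is needed]
As \(t\) varies, the slot \(i\) holds different coefficients \(A^{(r)}_k\) in turn. The stored
pair shrinks to the origin before \(k\) changes, so the state is continuous in \(t\). It shrinks
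along the lines \(y=\pm Kx\), on which every readout vanishes, so the transition causes no error.
\end{remark}

\section{The affine theorem}\label{sec:affine}

It remains to attach a running sum to \eqref{eq:system} and to count neurons.

\begin{theorem}[Affine realization]\label{thm:main}
Let \(M\ge2\), and let \(W\) be given by \eqref{eq:operator}. Suppose that
\(\gamma,B:\R\to\R^p\) are CPwL with at most \(m\) breakpoints each, and that the integer
\(K\ge1\) satisfies \eqref{eq:window}. Then
\[
W^n\gamma\in\Ups_{w,\,2n+3}(\ReLU;1,p)
\quad\text{for all }n\ge1,
\qquad
w:=4(K+1)(8K+m)p^2.
\]
The weights and biases of the realizing networks lie in a finite set that does not depend
on \(n\).
\end{theorem}

\begin{proof}
For \(Z\in\R^{2Np^2}\) and \(U\in\R^p\), put
\[
\Phi_{\rm in}(t):=(Z_0(t),0),
\qquad
\Phi(Z,U):=\bigl(F(Z),\,U+H_B(Z)\bigr),
\qquad
\Phi_{\rm out}(Z,U):=U+H_\gamma(Z).
\]
By \eqref{eq:system} and induction, \(n\) applications of \(\Phi\) take \(\Phi_{\rm in}(t)\) to
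\(\bigl(Z_n(t),\sum_{r<n}V^rB(t)\bigr)\). Hence \eqref{eq:decomposition} gives
\begin{equation}\label{eq:factorization}
W^n\gamma=\Phi_{\rm out}\circ\underbrace{\Phi\circ\cdots\circ\Phi}_{n}\circ\,\Phi_{\rm in}
\qquad\text{on }\R.
\end{equation}

The initial state consists of \(X_{0,0}=\varphi I\), \(Y_{0,0}=\psi I\), and zeros. By
\eqref{eq:hinge}, the map \(\Phi_{\rm in}\) needs one hidden layer, with one neuron for each of
the four breakpoints \(\pm K,\pm(K+1)\).

By \eqref{eq:network}, the map \(\Phi\) needs two hidden layers. The first forms \(\sigma(\pm z)\)
for every coordinate \(z\) of \((Z,U)\), using \(4Np^2+2p\) neurons. The second carries \(U\) and
forms
\[
\sigma\bigl(y-\tau\sigma(x)\bigr)
\quad\text{and}\quad
\sigma\bigl(-y-\tau\sigma(-x)\bigr)
\]
for each of the \(Np^2\) pairs \((x,y)\) of corresponding entries in \(Z\), and for each of the
at most \(4(2K-1)+m\) breakpoints \(\tau\) of the functions \(\varphi_j,\psi_j,B\). Each layer
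thus has at most \(2Np^2(8K+m)=w\) neurons. The same count, with \(\gamma\) in place of \(B\),
covers \(\Phi_{\rm out}\).

In \eqref{eq:factorization}, merge the output layer of each block with the first affine map of
the next. This only duplicates rows with a change of sign. The result has \(1+2n+2\) hidden
layers, and each of its parameters is, up to sign, a parameter of one of the three fixed blocks.
\end{proof}

In the setting of \cite[Theorem~4.3]{memory}, the data are supported in \([0,L]\). Take the least
integer \(K\ge L\) that exceeds \(|j|\) whenever \(A_j\ne0\). Then
\(W^n\gamma\in\Ups_{C_0,C_1n}(\ReLU;1,p)\) with \(C_0=w\) and \(C_1=5\). These constants depend
only on \(p\), \(L\), the support of the mask, and the number of breakpoints of \(\gamma\) and
\(B\). The parameter bound \(C\Lambda^n\) asserted there holds with \(\Lambda=1\).

\section{Stage-dependent masks and forcing}\label{sec:stage}

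The blocks in \eqref{eq:factorization} need not be equal. This gives the following extension,
which is known, apart from the explicit bounds, from \cite{atlas,periodization}; see also
\cite{liwang} for homogeneous binary refinement. Let
\[
W_rg:=V_rg+B_r,
\qquad
(V_rg)(t):=\sum_{|j|<K}A_{r,j}\,g(Mt-j),
\qquad 0\le r<n.
\]

\begin{corollary}[Stage-dependent realization]\label{cor:stage}
Let \(M\ge2\), and let \(\gamma,B_0,\ldots,B_{n-1}:\R\to\R^p\) be CPwL and supported in
\([-K,K]\), with at most \(m\) breakpoints each. Then, with \(w\) as in Theorem~\ref{thm:main},
\[
W_{n-1}\cdots W_0\gamma\in\Ups_{w,\,2n+3}(\ReLU;1,p).
\]
If \(\lambda\) bounds the absolute values of all mask entries and of all slopes of the components
of \(\gamma\) and the \(B_r\), then the weights and biases can be bounded by \(C(1+\lambda)\),
where \(C\) depends only on \(M\) and \(K\).
\end{corollary}

\begin{proof}
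Put \(V^{(0)}:=\operatorname{id}\) and \(V^{(r+1)}:=V^{(r)}V_{n-1-r}\), so that
\[
W_{n-1}\cdots W_0\gamma=V^{(n)}\gamma+\sum_{r=0}^{n-1}V^{(r)}B_{n-1-r}.
\]
Replace \(A_j\) by \(A_{n-1-r,j}\) in \eqref{eq:mask} and \eqref{eq:update}. Then
\eqref{eq:expansion} and Proposition~\ref{prop:forward} hold with \(V^{(r)}\) in place of
\(V^r\), by the same proofs. Build the network as in Theorem~\ref{thm:main}, using the mask and
forcing of stage \(n-1-r\) in the block that leads from level \(r\) to level \(r+1\). The neuron
counts are unchanged.

The parameters of \(\Phi_{\rm in}\) and of the hidden layers of each block are at most \(K+1\) in
absolute value. Up to sign, each remaining nonzero weight is \(1\), a slope jump of a component
of \(\gamma\) or some \(B_r\), or a sum of at most \(2K-1\) products of a mask entry with a slope
jump of \(\varphi_j\) or \(\psi_j\). This gives the stated bound.
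\end{proof}

If the \(B_r\) are linear combinations of finitely many fixed compactly supported CPwL templates,
then their breakpoints lie in a fixed finite set, and their slopes are at most a constant times the
largest coefficient in absolute value. Corollary~\ref{cor:stage} therefore contains
\cite[Theorem~5.2]{memory}, on which the geometric applications in that paper rest.

\section{Conclusions}\label{sec:conclusions}

The affine realization theorem follows from the identity \eqref{eq:product}. Applied to
\(\varphi_j\) and \(\psi_j\), it advances the state by one refinement level. Applied to the
components of \(B\) and \(\gamma\), it produces the terms of \(W^n\gamma\). Since it holds for
all real \(c\) and \(u\), the proof needs no bound on the iterates and no gluing of local
realizations. Since the state does not depend on \(B\), \(\gamma\), or the final level \(n\), one
forward pass serves all the terms, and nothing has to be inverted.

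As in the earlier papers, exactness refers to real arithmetic, and we make no claim about
rounding errors. We have not tried to minimize the width, and we have not treated the
multivariate lattice setting of \cite{atlas,periodization}.

\end{document}
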